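\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\FI}{\operatorname{FI}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\Ball}{B_2^d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Faster Rates for Highly Smooth Zeroth-Order Optimization with Weak or No Strong Convexity}}
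\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We improve the query complexity of minimizing a $\mu$-strongly convex function of smoothness order $\beta>2$ from values with independent Gaussian noise. With the other class parameters fixed, the classical bound $d^2(\mu\eps)^{-\beta/(\beta-1)}$ for accuracy $\eps$ in dimension $d$ was recently proved optimal, for fixed $\mu$ and more generally for $\eps\lesssim\mu^{\beta/(\beta-2)}$. We show that, up to logarithms, its optimality ends at this threshold. For $\mu^{\beta/(\beta-2)}\le\eps\le\mu$ and every $d$,
\[
 \widetilde O_\beta\!\left(\frac{d^2}{\eps^2}
 \left(\frac{\eps^{\beta-2}}{\mu^\beta}\right)^{1/(\beta-2/3)}\right)
\]
values suffice, where the classical bound has $\beta-1$ in place of $\beta-2/3$. For convex objectives this lowers the exponent of $1/\eps$ in the bound of \citet{BP} from $2+2/(\beta-1)$ to $2+2/(\beta-2/3)$, with the same factor $d^2$. The best known lower exponent is $2+2/\beta$, so part of the gap remains. The algorithm is a tree of Langevin chains whose gradient estimates become cheaper and more biased with depth. Since each bias is the gradient of a uniformly small function, the deep chains average out noise while barely moving the mean. We also show that the sharp fixed-parameter rate holds with absolute constants, uniformly over all $\beta>2$.
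\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the unconstrained problem
\[
 \min_{x\in\R^d}f(x)
\]
for a $\mu$-strongly convex objective with bounded Hessian and H\"older smoothness of order $\beta>2$. An algorithm chooses points adaptively and sees the value of $f$ at each of them, corrupted by independent Gaussian noise. Let $Q^*(\eps)$ be the least number of observations that guarantees expected objective error at most $\eps$. We ask how $Q^*$ behaves when $\mu$ is allowed to be small, or zero. In this introduction the smoothness constants, the noise variance, and the bound on the norm of the minimizer are of order one. Section~\ref{sec:setup} restores them.

For fixed $\mu$, \citet{Z} proved that $Q^*(\eps)=\Theta_\beta(d^2\eps^{-\beta/(\beta-1)})$. They left open the joint dependence on the class parameters and the behavior as $\beta\to\infty$. The dependence on $\mu$ is best expressed through
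\[
 \Lambda:=\eps^{\beta-2}\mu^{-\beta}.
\]
Gradient methods with higher-order differences \citep{ACPT,L} give
\begin{equation}\label{eq:classical}
 Q^*(\eps)=O_\beta\bigl(d^2(\mu\eps)^{-\beta/(\beta-1)}\bigr)
 =O_\beta\bigl(d^2\eps^{-2}\Lambda^{1/(\beta-1)}\bigr),
\end{equation}
and \citet{L} match this bound when $\Lambda\lesssim1$. The complementary range $\Lambda\gg1$ includes convex optimization, which corresponds to $\mu\asymp\eps$. For convex objectives with $\beta\ge3$, the known bounds in high dimension are
\begin{equation}\label{eq:bracket}
 \Omega_\beta\bigl(d^2\eps^{-2-2/\beta}\bigr)
 \ \le\ Q^*(\eps)\ \le\
 O_\beta\bigl(d^2\eps^{-2-2/(\beta-1)}\bigr).
\end{equation}
The lower bound is due to \citet{L}. The upper bound goes back to \citet{BP}.

We prove that the upper bounds in \eqref{eq:classical} and \eqref{eq:bracket} are polynomially suboptimal in this range. By Theorem~\ref{thm:main}, whenever $\Lambda\ge1$ and $\eps\le\mu$,
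\begin{equation}\label{eq:new}
 Q^*(\eps)=\widetilde O_\beta\bigl(d^2\eps^{-2}\Lambda^{1/(\beta-2/3)}\bigr),
\end{equation}
where the hidden logarithms do not involve $d$. Hence $\Lambda\asymp1$ marks a change in the minimax rate itself. For convex objectives we obtain
\[
 Q^*(\eps)=\widetilde O_\beta\bigl(d^2\eps^{-2-2/(\beta-2/3)}\bigr).
\]
With a Lipschitz Hessian, for example, the exponent falls from $3$ to $20/7$, against a lower bound of $8/3$. We do not determine the optimal exponent. Table~\ref{tab:comparison} collects these bounds.

The difficulty is the bias of finite differences. At radius $r$, a gradient estimate has bias of order $r^{\beta-1}$ and variance of order $d^2/r^2$. Gradient descent tolerates bias $\sqrt{\mu\eps}$, which fixes $r$ and gives \eqref{eq:classical}. The estimate is, however, unbiased for the gradient of a surrogate that lies within $O(r^\beta)$ of $f$. When $\Lambda\gg1$, this surrogate remains $\eps$-accurate at much larger radii. But it need not be convex, and descent on it can stop at a spurious local minimum.

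Our algorithm uses the cheap surrogates only to reduce variance. It estimates the mean of a Gibbs distribution for $f$, localized near the current iterate. A few approximate samples are drawn by Langevin dynamics with an accurate, expensive surrogate. Each sample then starts a chain for a cheaper surrogate, and the construction repeats. Two entropy estimates control the resulting tree. A chain forgets its starting point up to an error set by the \emph{gradient} bias, so sibling branches are nearly uncorrelated. A chain started near the Gibbs distribution stays near it up to an error set by the \emph{value} bias, so the mean is preserved. The second estimate needs no mixing and is unaffected by spurious minima.

We also settle the uniformity in $\beta$ left open by \citet{Z}: both constants in their theorem can be taken absolute (Theorem~\ref{thm:uniform}). Section~\ref{sec:setup} states the results, Section~\ref{sec:upper} proves \eqref{eq:new}, and Section~\ref{sec:scope} describes its limits. The appendices contain two supporting lemmas and the proof of Theorem~\ref{thm:uniform}.

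\begin{table}[t]
\centering
\caption{Bounds on $Q^*(\eps)/d^2$ for $\beta\ge3$ and $\eps\lesssim\mu$, with $\Lambda=\eps^{\beta-2}\mu^{-\beta}$ and the remaining parameters fixed. A dash marks an entry that is not compared.}
\label{tab:comparison}
\medskip\small
\renewcommand{\arraystretch}{1.35}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Work & Strongly convex & Convex\\
\midrule
\citet{BP} & --- & $O(\eps^{-2-2/(\beta-1)})$\\
\citet{ACPT} & $O(\eps^{-2}\Lambda^{1/(\beta-1)})$ & ---\\
\citet{Z} & $\Theta(\eps^{-\beta/(\beta-1)})$, $\mu$ fixed & ---\\
\citet{L} & $\Theta(\eps^{-2}\Lambda^{1/(\beta-1)})$, $\Lambda\lesssim1$
 & $\Omega(\eps^{-2-2/\beta})$, $d\ge\eps^{-4/\beta}$\\
\midrule
\textbf{This paper} & $\widetilde O(\eps^{-2}\Lambda^{1/(\beta-2/3)})$, $\Lambda\ge1$
 & $\widetilde O(\eps^{-2-2/(\beta-2/3)})$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Related Works}

\paragraph{Higher-order smoothness.}
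The use of higher-order differences under noise goes back to \citet{Fabian} and \citet{PT}. Bounds with explicit dimension dependence were developed by \citet{BP}, \citet{APT}, and \citet{ACPT}. The closest works are \citet{Z}, whose oracle and smoothness model we keep, and \citet{L}, who track all class parameters. The upper bounds in these two papers charge the full gradient bias to the optimization error. Our basic gradient estimate is the random-frame difference of \citet{L}, analyzed with the spherical Poincar\'e inequality as in \citet{ACPT}. The improvement comes from the way estimates of different radii are combined.

\paragraph{General and approximately convex objectives.}
Without higher smoothness, one can achieve $\widetilde O(d^p\eps^{-2})$ queries for a constant $p$ \citep{LG,Fokkema}. The lower bound of \citet{RH} forces $p\ge5/2$, so bounds of this form are weaker than \eqref{eq:new} in high dimension. Simulated annealing can minimize a function that is uniformly within $O(\eps/d)$ of a convex one \citep{BLNR}, and \citet{RL} show that polynomial query complexity requires a perturbation that shrinks with the dimension. The errors of our surrogates do not shrink with $d$. We can tolerate them because a few calls to more accurate surrogates are also available.

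\paragraph{Langevin dynamics and multilevel estimation.}
Moving toward a localized Gibbs mean, estimated by Langevin dynamics, is the idea of Entropy-SGD \citep{Chaudhari}. The same distribution underlies the proximal sampler of \citet{LST}. Our entropy estimates use the interpolation method of \citet{VW}, in the form given by \citet{BCESZ}. The randomized telescoping sum in our outer loop is multilevel Monte Carlo \citep{Giles,RG}, which \citet{Asi} applied to proximal points. The new ingredient is the branching estimator of Lemma~\ref{lem:tree}, whose error is far smaller than the gradient bias of almost all of its chains.

\section{Problem formulation and main result}\label{sec:setup}

For $\beta>2$ put $k=\lceil\beta\rceil-1$ and $\alpha=\beta-k\in(0,1]$. Vectors carry the Euclidean norm, derivatives carry the multilinear operator norm, and $\Ball(R)$ is the closed ball of radius $R$ about the origin.

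\begin{definition}[Function class]\label{def:class}
Let $0\le\mu\le L$ and $L,L_\beta,R>0$. The class $\cF_\beta(d;\mu,L,L_\beta,R)$ consists of all $f\in C^k(\R^d)$ that have a minimizer $x^\star\in\Ball(R)$ and satisfy
\[
 \mu I\preceq\nabla^2f(x)\preceq LI,
 \qquad
 \norm{D^kf(x)-D^kf(y)}\le L_\beta\norm{x-y}^\alpha
 \qquad(x,y\in\R^d).
\]
\end{definition}

A query at any $z\in\R^d$ returns $f(z)+\xi$, where $\xi\sim N(0,\sigma^2)$ is drawn afresh. Algorithms are adaptive and randomized, and they know the class parameters and $\sigma$. With $f^\star=f(x^\star)$, define
\[
 \cE(T)=\inf_{\text{algorithms}}\ \sup_f\ \E[f(\widehat x)-f^\star],
 \qquad
 Q^*(\eps)=\min\{T:\cE(T)\le\eps\},
\]
where the algorithm makes at most $T$ scalar queries on every run.

\begin{theorem}[Improved rate]\label{thm:main}
Let $\beta>2$, $d\ge1$, $0<\mu\le L$, and $0<\eps\le\mu R^2$. Put $\kappa=L/\mu$, and suppose that
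\[
 \Lambda:=L_\beta^2\,\eps^{\beta-2}\mu^{-\beta}\ge1.
\]
Then, with a constant depending only on $\beta$,
\begin{equation}\label{eq:main}
 Q^*(\eps)\le C_\beta
 \left(\frac{\sigma^2d^2}{\eps^2}+d\kappa^2\right)
 \Lambda^{1/(\beta-2/3)}
 \log^{10}\frac{3\Lambda LR^2}{\eps}.
\end{equation}
\end{theorem}

Since $\kappa\eps\le LR^2$, the term $d\kappa^2$ can be dropped whenever $\sigma\sqrt d\gtrsim LR^2$. In the setting of the introduction this holds for every $d$, which gives \eqref{eq:new}.

\begin{corollary}[Convex objectives]\label{cor:convex}
Let $\mu=0$ and $0<\eps\le\min\{LR^2,L_\beta R^\beta\}$. For every $d\ge1$,
\[
 Q^*(\eps)\le C_\beta\,
 \frac{\sigma^2d^2+dL^2R^4}{\eps^2}
 \left(\frac{L_\beta R^\beta}{\eps}\right)^{2/(\beta-2/3)}
 \log^{10}\frac{3LL_\beta R^{\beta+2}}{\eps^2}.
\]
\end{corollary}

\begin{proof}
Set $\mu'=\eps/R^2$ and $\widetilde f=f+\mu'\norm{\cdot}^2/2$. This function is $\mu'$-strongly convex and $2L$-smooth, and its minimizer has norm at most $\norm{x^\star}$. Since $k\ge2$, its H\"older constant is still at most $L_\beta$. Expected error $\eps/2$ for $\widetilde f$ implies expected error $\eps$ for $f$. Apply Theorem~\ref{thm:main} at accuracy $\eps/2$ with the enlarged H\"older constant $2^{\beta/2-1}L_\beta$, for which $\Lambda=(L_\beta R^\beta/\eps)^2\ge1$.
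\end{proof}

\begin{theorem}[Uniformity in the order]\label{thm:uniform}
Consider $\cF_\beta(d;1,3,1,1)$ with $\sigma=1$. There is an absolute constant $C$ such that, for all $\beta>2$ and $d,T\ge1$,
\[
 \frac1{768}\min\Bigl\{1,\Bigl(\frac{d^2}{T}\Bigr)^{\frac{\beta-1}{\beta}}\Bigr\}
 \le\cE(T)\le
 C\min\Bigl\{1,\Bigl(\frac{d^2}{T}\Bigr)^{\frac{\beta-1}{\beta}}\Bigr\}.
\]
\end{theorem}

\paragraph{Comparison with the known sharp rates.}
Theorem~\ref{thm:uniform}, proved in Appendix~\ref{app:uniform}, is the main theorem of \citet{Z} with the dependence of both constants on $\beta$ removed. For general parameters, the classical query bound is
\[
 T_\star=\sigma^2d^2\eps^{-2}\Lambda^{1/(\beta-1)}.
\]
By \citet[Theorem~1]{L}, $Q^*(\eps)\le C_\beta[T_\star+d\sqrt\kappa(1+\log(LR^2/\eps))]$. The same theorem gives $Q^*(\eps)\ge c_\beta T_\star$ if $\kappa\ge3$ and both $\Lambda$ and $\eps/(\mu R^2)$ are below a small constant. For $\Lambda\ge1$, the noise term in \eqref{eq:main} improves on $T_\star$ by the factor $\Lambda^{1/((\beta-1)(3\beta-2))}$, up to logarithms.

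\section{Improved upper bound}\label{sec:upper}

The proof of Theorem~\ref{thm:main} has three parts. We simulate Langevin chains at several radii, arrange them in a tree that estimates a Gibbs mean, and use this estimate in an outer descent. In this section and in Appendices~\ref{app:surrogates} and~\ref{app:entropy}, $C$ denotes a constant depending only on $\beta$. It is enough to prove a rescaled statement.

\begin{proposition}[Rescaled bound]\label{prop:scaled}
Let $\kappa,R\ge1$, $0<h\le1$, and $\ell=\lceil\log(3\kappa R^2/h)\rceil\ge2$. On $\cF_\beta(d;1,\kappa,h^{1-\beta},R)$, expected error at most $C$ can be achieved with at most
\[
 C\ell^{10}(\sigma^2d^2+d\kappa^2)\,h^{-6(\beta-1)/(3\beta-2)}
\]
queries.
\end{proposition}

To deduce the theorem, let $C_\star\ge1$ bound the error in the proposition, and put $\eps'=\eps/C_\star$. The function $x\mapsto f(\sqrt{\eps'/\mu}\,x)/\eps'$ has Hessian between $I$ and $\kappa I$, H\"older constant at most $\sqrt\Lambda$, and minimizer radius $R\sqrt{\mu/\eps'}\ge1$. It is observed with noise level $\sigma/\eps'$. Taking $h=\Lambda^{-1/(2\beta-2)}$ gives \eqref{eq:main}.

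We now work in the setting of Proposition~\ref{prop:scaled}. Define
\[
 r_j=h\,2^{j/(\beta-1)},\qquad
 J=\max\{j\ge0:8^jr_j\le1\},\qquad
 t=4^{-J}.
\]
The definition of $J$ gives $J\le\ell$, $4^J\le1/h$, and
\begin{equation}\label{eq:scales}
 2^jr_j\le2^{j-J}t\quad(j\le J),\qquad
 r_J^{-2}\le256\cdot64^J,\qquad
 64^J\le h^{-6(\beta-1)/(3\beta-2)}.
\end{equation}

\begin{lemma}[Surrogates]\label{lem:surrogates}
For $0\le j\le J$ there is a function $F_j\in C^2(\R^d)$ with $C\kappa$-Lipschitz gradient such that
\begin{equation}\label{eq:biases}
 \sup_z\norm{\nabla F_j(z)-\nabla f(z)}\le C2^j,
 \qquad
 \sup_z|F_j(z)-f(z)|\le C2^{j-J}t.
\end{equation}
At any point $z$, at most $Cd$ queries produce a vector $\nabla F_j(z)+\zeta+\xi$. Here $\E\zeta=0$, $\E\norm\zeta^2\le C4^j$, and $\xi\sim N(0,c\sigma^2r_j^{-2}I)$ is independent of $\zeta$, for a known constant $c=c(\beta)$.
\end{lemma}

The proof is a standard finite-difference calculation and appears in Appendix~\ref{app:surrogates}. Level $0$ is the radius used by earlier methods. Level $J$ has gradient bias as large as $2^J$, but we will pay essentially only its variance.

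\paragraph{Localized Langevin chains.}
Fix a center $x\in\Ball(R)$ and put
\[
 \Phi(z)=f(z)+\frac{\norm{z-x}^2}{2t},\qquad
 \Phi_j(z)=F_j(z)+\frac{\norm{z-x}^2}{2t},\qquad
 \pi(z)\propto e^{-d\,\Phi(z)}.
\]
The potential $\Phi$ is $1/t$-strongly convex and $M$-smooth, where $M=\kappa+1/t$. The potentials $\Phi_j$ may be nonconvex. Let $p$ be the minimizer of $\Phi$, and let $m$ be the mean of $\pi$. From $\Phi(p)\le\Phi(x^\star)$ we get $\norm{x-p}\le\norm{x-x^\star}\le2R$. Integration by parts gives
\begin{equation}\label{eq:parts}
 \E_\pi\nabla\Phi(Z)=0,\qquad
 \E_\pi\ip{\nabla\Phi(Z)}{Z-y}=1\quad(y\in\R^d).
\end{equation}
Taking $y=p$ shows that $\norm{m-p}^2\le\E_\pi\norm{Z-p}^2\le t$.

For a probability law $\nu$, write
\[
 a(\nu)=\E_\nu\norm{Z-p}^2,\qquad
 \cH(\nu)=\frac1d\KL(\nu\Vert\pi).
\]
Since $\pi$ is $(d/t)$-strongly log-concave, it satisfies Talagrand's inequality $W_2^2(\nu,\pi)\le(2t/d)\KL(\nu\Vert\pi)$ \citep{BGL}. In particular,
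\begin{equation}\label{eq:talagrand}
 \norm{\E_\nu Z-m}^2\le2t\,\cH(\nu).
\end{equation}

Set $\eta=(M\ell)^{-2}$. A \emph{level-$j$ step} is a transition of the form
\begin{equation}\label{eq:step}
 Z^+=Z-\eta\bigl(\nabla\Phi_j(Z)+\overline\zeta\bigr)+\sqrt{2\eta/d}\,N,
 \qquad
 \E[\norm{\overline\zeta}^2\mid Z]\le C\ell^{-2},
\end{equation}
where $N\sim N(0,I)$ is independent of $(Z,\overline\zeta)$. We implement it by averaging $\lceil4^j\ell^2+c\eta\sigma^2d/r_j^2\rceil$ independent vectors from Lemma~\ref{lem:surrogates} and adding $(Z-x)/t$. The observation noise then contributes to $Z^+$ an isotropic Gaussian of known variance at most $\eta/d$ per coordinate. The algorithm adds independent Gaussian noise to raise this variance to $2\eta/d$.

A \emph{level-$j$ block} consists of $n_0=\lceil3t\ell/\eta\rceil$ consecutive level-$j$ steps. As $n_0\eta\le4t\ell$, a block uses at most
\begin{equation}\label{eq:blockcost}
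 Ct\ell\bigl(d\,4^jM^2\ell^4+\sigma^2d^2r_j^{-2}\bigr)
\end{equation}
queries.

\begin{lemma}[Forgetting and preservation]\label{lem:entropy}
In each statement, $\nu'$ denotes the law of the final point.
\begin{enumerate}
\item[(i)] After $n$ steps of any prescribed levels, started from a law $\nu$,
\[
 a(\nu')\le e^{-n\eta/t}a(\nu)+Ct.
\]
\item[(ii)] After one level-$j$ block, started from a fixed point $z$,
\[
 a(\nu')\le Ctq,\qquad \cH(\nu')\le Ct\,4^jq,
 \qquad\text{where }q=1+\norm{z-p}^2/R^2.
\]
\item[(iii)] After at most four level-$j$ blocks, started from a law $\nu$,
\[
 \cH(\nu')\le\cH(\nu)+Ct\left(2^{j-J}+\frac{1+a(\nu)}{\ell}\right).
\]
\end{enumerate}
\end{lemma}

Appendix~\ref{app:entropy} gives the proof. Part (ii) treats the chain as an inexact sampler for $\pi$ and pays the squared gradient bias. Part (iii) treats it as a sampler for the density proportional to $e^{-d\,\Phi_j}$. Relative entropy with respect to that density grows only through discretization and $\overline\zeta$, and changing the reference density costs only the value bias.

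\paragraph{The branching estimator.}
Define $\Tree_{J+1}(z)=z$. For $j\le J$, the procedure $\Tree_j(Z_0)$ runs four consecutive level-$j$ blocks from $Z_0$. If their endpoints are $Z_1,\dots,Z_4$, it returns
\[
 \Tree_j(Z_0)=\frac14\sum_{b=1}^4\Tree_{j+1}(Z_b).
\]
Every block uses fresh randomness and the same center $x$.

\begin{lemma}[Accuracy and cost of the tree]\label{lem:tree}
Let $\Gamma(x)=(x-m)/t$ and $G_i=(x-\Tree_i(x))/t$ for $0\le i\le J$. Then
\begin{equation}\label{eq:tree}
 \norm{\E G_i-\Gamma(x)}\le C2^i,\qquad
 \E\norm{G_i-\Gamma(x)}^2\le C\ell^24^i.
\end{equation}
Computing $G_i$ takes at most $4^{-i}W$ queries, where
\[
 W=C\ell^5(\sigma^2d^2+d\kappa^2)\,64^J.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:entropy}(i), every point $Z$ of the tree satisfies $\E\norm{Z-p}^2\le CR^2$. Consider a call $\Tree_j(Z_0)$ inside $\Tree_i(x)$. Write $Y_b=\Tree_{j+1}(Z_b)$, and let $\cG_b$ be generated by $Z_0,\dots,Z_b$ and $Y_1,\dots,Y_b$. Put $q_b=1+\norm{Z_{b-1}-p}^2/R^2$, so that $\E q_b\le C$.

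Condition on $\cG_{b-1}$. By Lemma~\ref{lem:entropy}(ii), the conditional law of $Z_b$ has $\cH\le Ct4^jq_b$ and $a\le Ctq_b$. By part (i), the latter bound also holds for every descendant of $Z_b$. The vector $Y_b$ is an average of leaves, and each leaf is reached from $Z_b$ by at most four blocks at each of the levels $j+1,\dots,J$. Part (iii) therefore bounds $\cH$ for the conditional law of each leaf by
\[
 Ct4^jq_b+Ct\sum_{l=j+1}^J\Bigl(2^{l-J}+\frac{q_b}{\ell}\Bigr)\le Ct4^jq_b.
\]
Applying \eqref{eq:talagrand} to each leaf and averaging gives
\begin{equation}\label{eq:conditional}
 \norm{\E[Y_b\mid\cG_{b-1}]-m}\le Ct\,2^j\sqrt{q_b}.
\end{equation}
This is the key estimate: it involves $2^j$, although the descendants use gradient biases as large as $2^J$. For $j=i$ it proves the first claim in \eqref{eq:tree}.

Let $e_j$ be the largest root-mean-square distance to $m$ among the outputs of the level-$j$ calls. The four vectors $Y_b-\E[Y_b\mid\cG_{b-1}]$ are orthogonal in $L^2$, and each has $L^2$ norm at most $e_{j+1}$. Together with \eqref{eq:conditional}, this yields
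\[
 e_j\le\tfrac12e_{j+1}+Ct2^j.
\]
Lemma~\ref{lem:entropy}(ii) and $\norm{m-p}^2\le t$ give $e_{J+1}\le C\sqrt t=Ct2^J$. Dividing the recursion by $2^j$ and summing, we obtain $e_i\le C\ell t2^i$. This proves the second claim.

The tree contains $4^{j-i+1}$ blocks of level $j$. Since $\beta>2$, the sequence $4^jr_j^{-2}$ increases geometrically. The sum of the costs \eqref{eq:blockcost} is thus dominated by level $J$ and is at most
\[
 C4^{-i}\ell\bigl(d\,4^JM^2\ell^4+\sigma^2d^2r_J^{-2}\bigr).
\]
The cost bound now follows from $M\le2\kappa4^J$ and \eqref{eq:scales}.
\end{proof}

\paragraph{The outer descent.}
The next lemma shows that $\Gamma$ can serve as a gradient, and that an approximate sample from $\pi$ can serve as the output.

\begin{lemma}[Descent and output]\label{lem:descent}
Let $\Delta(x)=f(m)-f^\star+\frac t2\norm{\Gamma(x)}^2$. Then
\begin{equation}\label{eq:descent}
 \ip{\Gamma(x)}{x-x^\star}\ge\Delta(x)+\tfrac14\norm{x-x^\star}^2-1,
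\end{equation}
and every law $\nu$ satisfies
\begin{equation}\label{eq:output}
 \E_\nu f-f^\star\le\Delta(x)+2\cH(\nu)+2\log2.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:parts}, $\Gamma=\E_\pi\nabla f(Z)$ and
\[
 \E_\pi\ip{\nabla f(Z)}{x-Z}=\frac{\E_\pi\norm{Z-x}^2}{t}-1\ge t\norm\Gamma^2-1.
\]
Strong convexity and Jensen's inequality give
\[
 \E_\pi\ip{\nabla f(Z)}{Z-x^\star}\ge f(m)-f^\star+\tfrac12\norm{m-x^\star}^2.
\]
Add these inequalities. Then \eqref{eq:descent} follows from $\frac12\norm{m-x^\star}^2\ge\frac14\norm{x-x^\star}^2-\frac{t^2}2\norm\Gamma^2$ and $t\le1$.

Let $\varphi(y)=\Phi(p+y)-\Phi(p)$. Convexity gives $\varphi(y)/2\ge\varphi(y/2)$, and hence $\int e^{-d\varphi/2}\le2^d\int e^{-d\varphi}$. In other words, $\E_\pi e^{d(\Phi-\Phi(p))/2}\le2^d$. The inequality $\E_\nu\psi\le\KL(\nu\Vert\pi)+\log\E_\pi e^\psi$ now gives
\[
 \E_\nu\Phi-\Phi(p)\le2\cH(\nu)+2\log2.
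\]
Finally, $f\le\Phi$ and $\Phi(p)\le\Phi(m)=f^\star+\Delta(x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scaled}]
At a center $x$, form
\[
 G(x)=G_J+\sum_{i=0}^{J-1}4^{J-i}\chi_i\,(G_i-G_{i+1}).
\]
Here each occurrence of a $G_i$ is an independent call, and the $\chi_i$ are independent Bernoulli variables with means $4^{i-J}$. A difference is computed only when $\chi_i=1$. The expectations telescope to $\E G=\E G_0$, so Lemma~\ref{lem:tree} gives
\[
 \norm{\E G-\Gamma}\le C,\qquad
 \E\norm{G-\E G}^2\le C\ell^2\Bigl(4^J+\sum_{i<J}4^{J-i}4^i\Bigr)\le\frac{C\ell^3}{t}.
\]

Put $\gamma=t/\ell^3\le t/8$ and $n=4\ell/\gamma=4\ell^44^J$. Starting from $x_0=0$, make $2n$ projected steps
\[
 x_{s+1}=\Pi_{\Ball(R)}\bigl(x_s-\gamma G(x_s)\bigr).
\]
Write $D_s=\norm{x_s-x^\star}^2$. The bias of $G$ changes the inner product in \eqref{eq:descent} by at most $C\sqrt{D_s}\le D_s/8+C$. Moreover,
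\[
 \gamma^2\,\E[\norm{G(x_s)}^2\mid x_s]
 \le2\gamma^2\norm{\Gamma(x_s)}^2+C\gamma
 \le\gamma\Delta(x_s)+C\gamma.
\]
Expanding the square and using \eqref{eq:descent}, we obtain
\[
 \E[D_{s+1}\mid x_s]\le(1-\gamma/4)D_s-\gamma\Delta(x_s)+C\gamma.
\]
The first $n$ steps give $\E D_n\le e^{-\ell}R^2+C\le C$. Summing over the next $n$ steps gives
\[
 \frac1n\sum_{s=n}^{2n-1}\E\Delta(x_s)\le C.
\]
Choose $s$ uniformly in this range, run one level-$J$ block with center and starting point $x_s$, and return its endpoint. Given $x_s$, this point has $\cH\le Ct4^J=C$ by Lemma~\ref{lem:entropy}(ii). By \eqref{eq:output}, its expected error is at most $C$.

It remains to make the budget deterministic. The number of iterations with $\chi_i=1$ is binomial with mean $8\ell^44^i$. By the Chernoff bound, the probability that one of these $J$ counts exceeds twice its mean is at most $\ell e^{-8\ell^4/3}\le e^{-\ell}$. Draw all the Bernoulli variables in advance, and return $0$ without querying on this event. The expected error increases by at most $e^{-\ell}\kappa R^2/2\le1$. On the complementary event, the number of queries is at most
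\[
 (2n+1)4^{-J}W+\sum_{i<J}16\ell^44^i\cdot2\cdot4^{-i}W\le C\ell^5W.
\]
The last inequality in \eqref{eq:scales} completes the proof.
\end{proof}

\section{Scope, boundaries, and interpretation}\label{sec:scope}

\paragraph{Origin of the exponent.}
In the rescaled problem, a radius $r$ with gradient bias $b$ has value bias $rb$. Preserving the Gibbs mean requires $rb\lesssim t$, while useful forgetting requires $tb^2\lesssim1$. Both can hold when $rb^3\lesssim1$, which is the condition defining $J$. Gradient descent needs $b\lesssim1$. Matching the lower bound in \eqref{eq:bracket} would amount to reaching $rb\asymp1$.

\paragraph{The optimal rate for $\Lambda\gg1$ remains open.}
For convex objectives in high dimension, we have an upper exponent $2+2/(\beta-2/3)$ and the lower exponent $2+2/\beta$ of \citet{L}. We make no claim that either is sharp. The logarithmic power and the term $d\kappa^2$ have not been optimized.

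\paragraph{Orders close to two.}
Ordinary central differences need $O(d^2\eps^{-3})$ values for convex objectives with bounded Hessian \citep{BP}. Corollary~\ref{cor:convex} improves on this bound as well exactly when $\beta>8/3$. In particular, a Lipschitz Hessian improves the accuracy exponent at dimension cost $d^2$, whereas the upper bound in \eqref{eq:bracket} shows no gain at $\beta=3$.

\paragraph{The role of Gaussian noise.}
Step \eqref{eq:step} uses the observation noise as part of the thermal noise of the chain. Theorem~\ref{thm:main} is therefore proved for independent Gaussian noise of known variance, the model of the lower bounds discussed above. It does not cover the biased noise allowed in the upper bounds of \citet{ACPT} and \citet{L}.

\section{Conclusion}

The rate $\min\{1,(d^2/T)^{(\beta-1)/\beta}\}$ holds uniformly in the smoothness order. Its classical extension in the strong-convexity parameter, however, is polynomially suboptimal once $\eps$ is polynomially larger than $\mu^{\beta/(\beta-2)}$. The same is true of the classical higher-order bound for convex objectives. In both cases the gain comes from one property of finite differences: their bias is the gradient of a small function, and such a bias cannot move a Langevin chain far from equilibrium.

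\appendix

\section{Construction of the surrogates}\label{app:surrogates}

\begin{proof}[Proof of Lemma~\ref{lem:surrogates}]
Let $k'=\lfloor k/2\rfloor$ and $\rho_i=2^{-i}$ for $0\le i\le k'$. Choose weights $w_i$ solving the Vandermonde system
\[
 \sum_iw_i=1,\qquad \sum_iw_i\rho_i^{2l}=0\quad(1\le l\le k').
\]
For $y\in\R^d$, the operator
\[
 A_yg(z)=\sum_i\frac{w_i}2\bigl(g(z+\rho_iy)+g(z-\rho_iy)\bigr)
\]
reproduces polynomials of degree at most $2k'+1\ge k$. Taylor expansion of $f$ and of $\nabla f$ therefore gives
\begin{equation}\label{eq:taylor}
 |A_yf-f|\le Ch^{1-\beta}\norm y^\beta,\qquad
 \norm{A_y\nabla f-\nabla f}\le Ch^{1-\beta}\norm y^{\beta-1}.
\end{equation}
Write $r=r_j$, so that $(r/h)^{\beta-1}=2^j$. Define $F_j=\E A_{rV}f$, where $V$ is uniform on $\Ball(1)$. Its gradient is $C\kappa$-Lipschitz, and \eqref{eq:biases} follows from \eqref{eq:taylor} and \eqref{eq:scales}.

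Fix $z$ and put
\[
 \psi(u)=\sum_iw_i\,\frac{f(z+\rho_iru)-f(z-\rho_iru)}{2\rho_ir}.
\]
Then $\nabla\psi(u)=A_{ru}\nabla f(z)$. For $U$ uniform on the unit sphere, the divergence theorem gives
\[
 d\,\E[\psi(U)U]=\E\nabla\psi(V)=\nabla F_j(z).
\]
Draw a uniformly random orthonormal basis $U_1,\dots,U_d$ and compute $\sum_l\psi(U_l)U_l$ from noisy values. This takes $2(k'+1)d$ queries. Given the basis, the noise contribution has law $N(0,c\sigma^2r^{-2}I)$ with $c=\sum_iw_i^2/(2\rho_i^2)$. It is therefore independent of the basis.

The noiseless part has mean $\nabla F_j(z)$; let $\zeta$ be its deviation from this mean. The function $\psi_0(u)=\psi(u)-\ip{\nabla f(z)}{u}$ is odd, and \eqref{eq:taylor} bounds its gradient by $C2^j$ on $\Ball(1)$. For $d\ge2$, the spherical Poincar\'e inequality gives
\[
 \E\norm\zeta^2\le\E\Bigl\lVert\sum_l\psi_0(U_l)U_l\Bigr\rVert^2
 =d\,\E\psi_0(U)^2
 \le\frac d{d-1}\E\norm{\nabla\psi_0(U)}^2\le C4^j.
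\]
For $d=1$, use $|\psi_0(\pm1)|\le C2^j$ instead.
\end{proof}

\section{Entropy estimates for the chains}\label{app:entropy}

Let $\Psi\in C^2$ have Lipschitz gradient, and let $\pi_\Psi\propto e^{-d\,\Psi}$ be a probability density. Let $(Z,v)$ be square integrable and let $B$ be an independent Brownian motion. Write $\nu_s$ for the law of $Z(s)=Z-sv+\sqrt{2/d}\,B_s$. The interpolation inequality of \citet[Lemma~12]{BCESZ}, after a change of time, implies
\begin{equation}\label{eq:dissipation}
 \frac{\mathrm d}{\mathrm ds}\frac{\KL(\nu_s\Vert\pi_\Psi)}{d}
 \le-\frac{\FI(\nu_s\Vert\pi_\Psi)}{2d^2}
 +\E\norm{v-\nabla\Psi(Z(s))}^2,
\end{equation}
where $\FI(\nu\Vert\pi_\Psi)=\E_\nu\norm{\nabla\log(\nu/\pi_\Psi)}^2$. This follows from Young's inequality and the Fokker--Planck equation
\[
 \partial_s\nu_s=\operatorname{div}\bigl(\nu_s\,\E[v\mid Z(s)=\cdot\,]+d^{-1}\nabla\nu_s\bigr),
\]
and it does not require $\Psi$ to be convex. For $\Psi=\Phi$, the Bakry--\'Emery criterion \citep{BGL} also gives the logarithmic Sobolev inequality
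\begin{equation}\label{eq:lsi}
 \frac{\FI(\nu\Vert\pi)}{2d^2}\ge\frac{\cH(\nu)}{t}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Put $\theta=\eta/t<1$. For a level-$j$ step from $Z$, write $v=\nabla\Phi_j(Z)+\overline\zeta$ and $a=\E\norm{Z-p}^2$. By \eqref{eq:biases} and \eqref{eq:step}, the error $u=v-\nabla\Phi(Z)$ satisfies $\E\norm u^2\le C4^j\le C/t$.

\emph{Part (i).} Since $\eta\le1/M$, we have $\norm{Z-p-\eta\nabla\Phi(Z)}\le(1-\theta)\norm{Z-p}$. The inequality $\norm{y+y'}^2\le\norm y^2/(1-\theta)+\norm{y'}^2/\theta$ gives
\[
 \E\norm{Z^+-p}^2\le(1-\theta)a+\eta t\,\E\norm u^2+2\eta\le(1-\theta)a+C\eta.
\]
Iterating proves (i).

\emph{Drift errors.} We have $\E\norm v^2\le CM^2(1+a)$, and $\nabla\Phi_j$ is $CM$-Lipschitz. Recall that $\eta=(M\ell)^{-2}$. For $0\le s\le\eta$, it follows that
\begin{align}
 \E\norm{v-\nabla\Phi_j(Z(s))}^2
 &\le C\ell^{-2}+CM^2\bigl(\eta^2\E\norm v^2+2\eta\bigr)
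 \le C\ell^{-2}(1+a),\label{eq:drift1}\\
 \E\norm{v-\nabla\Phi(Z(s))}^2&\le C(4^j+a).\label{eq:drift2}
\end{align}

\emph{Part (ii).} Let $a_n$ and $\cH_n$ refer to the law after $n$ steps, with $a_0=\norm{z-p}^2$. Since $1/t\le1/h$ and $M\le2\kappa/h$, the definition of $\ell$ gives $MR^2/t\le e^{2\ell}$. Hence
\begin{equation}\label{eq:burn}
 e^{-n_0\theta}M\ell\le e^{-3\ell}M\ell\le t/R^2.
\end{equation}
Together with (i), this proves $a_{n_0}\le Ctq$.

After one step, the law is a mixture of Gaussians with covariance $(2\eta/d)I$. Its differential entropy is at least that of one component. Strong convexity gives
\[
 \int e^{-d\,\Phi}\le e^{-d\,\Phi(p)}\int e^{-d\norm y^2/(2t)}\,\mathrm dy.
\]
Combining these two facts with $\Phi(y)-\Phi(p)\le\frac M2\norm{y-p}^2$, we get
\[
 \cH_1\le\frac M2a_1+\frac12\log\frac{t}{2e\eta}\le CM\ell(1+a_0).
\]
For the later steps, \eqref{eq:dissipation}, \eqref{eq:lsi}, \eqref{eq:drift2}, and (i) yield
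\[
 \cH_{n+1}\le e^{-\theta}\cH_n+C\eta\bigl(4^j+e^{-n\theta}a_0\bigr).
\]
Using $n_0\eta\le4\ell$ and \eqref{eq:burn}, we conclude that
\[
 \cH_{n_0}\le e^{-(n_0-1)\theta}\bigl(\cH_1+Cn_0\eta a_0\bigr)+Ct4^j\le Ct4^jq.
\]

\emph{Part (iii).} We may assume that $\cH(\nu)$ and $a(\nu)$ are finite. Let $\pi_j\propto e^{-d\,\Phi_j}$ and $\delta=\sup|F_j-f|\le C2^{j-J}t$. Then $|\log(\pi_j/\pi)|\le2d\delta$, so every law $\lambda$ with $\cH(\lambda)<\infty$ satisfies
\begin{equation}\label{eq:change}
 \bigl|d^{-1}\KL(\lambda\Vert\pi_j)-\cH(\lambda)\bigr|\le2\delta.
\end{equation}
Apply \eqref{eq:dissipation} with $\Psi=\Phi_j$ and discard the Fisher information. Four blocks last for time at most $16t\ell$, and $a\le a(\nu)+C$ throughout by (i). Thus \eqref{eq:drift1} gives
\[
 \frac{\KL(\nu'\Vert\pi_j)}d\le\frac{\KL(\nu\Vert\pi_j)}d+\frac{Ct(1+a(\nu))}{\ell}.
\]
Applying \eqref{eq:change} to $\nu$ and to $\nu'$ proves (iii).
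\end{proof}

\section{Absolute constants in the normalized class}\label{app:uniform}

We prove Theorem~\ref{thm:uniform}. The testing reduction and the descent method are those of \citet{Z}. We replace their cutoff and their interpolation weights by band-limited functions that do not depend on $\beta$.

\subsection{Lower bound}

For a unit vector $v$, let
\[
 \Psi_v(w)=\ip vw\,\frac{\sin\norm w}{\norm w}.
\]
This function is bounded by $1$ on $\R^d$. Its power series extends it to an entire function on $\mathbb C^d$ bounded by $e^{\norm w}$. By Cauchy's estimates, each derivative is also $O(e^{\norm w})$. Bernstein's inequality states that an entire function of one variable, of exponential type at most $1$ and bounded by $1$ on $\R$, has derivative bounded by $1$ on $\R$ \citep{Boas}. Applying it successively along unit directions gives $\norm{D^j\Psi_v}\le1$ on $\R^d$ for every $j$.

For $s\in\{-1,1\}^d$ and $0<h\le1$, put $v_s=s/\sqrt d$ and
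\[
 f_s(x)=\norm x^2-\tfrac12h^\beta\Psi_{v_s}(x/h).
\]
Its Hessian lies between $I$ and $3I$, and
\[
 \norm{D^kf_s(x)-D^kf_s(y)}
 \le\tfrac12h^\alpha\min\{2,\norm{x-y}/h\}\le\norm{x-y}^\alpha.
\]
The function $f_s$ is invariant under orthogonal maps that fix $v_s$, so its minimizer has the form $\lambda v_s$. Since $\nabla f_s(0)=-h^{\beta-1}v_s/2$, we have $h^{\beta-1}/6\le\lambda\le1/2$. Thus $f_s\in\cF_\beta(d;1,3,1,1)$.

Let $s^{(i)}$ differ from $s$ only in coordinate $i$. For every $x$,
\[
 \sum_i\bigl(f_s(x)-f_{s^{(i)}}(x)\bigr)^2
 =\frac{h^{2\beta}}d\sin^2\frac{\norm x}{h}\le\frac{h^{2\beta}}d.
\]
Let $P_s$ be the law of the seed and transcript of an algorithm run on $f_s$. The chain rule for relative entropy gives
\[
 \frac1d\sum_i\KL(P_s\Vert P_{s^{(i)}})\le\frac{Th^{2\beta}}{2d^2}\le\frac18
 \qquad\text{for }h^{2\beta}=\min\Bigl\{1,\frac{d^2}{4T}\Bigr\}.
\]
By the inequalities of Pinsker and Jensen, the average total variation distance between neighbors is at most $1/4$. For uniformly random $s$, the signs of the output therefore disagree with $s$ in at least $3d/8$ coordinates in expectation. Each disagreement contributes at least $h^{2\beta-2}/(36d)$ to the squared distance from the minimizer. By strong convexity,
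\[
 \cE(T)\ge\frac{h^{2\beta-2}}{192}
 \ge\frac1{768}\min\Bigl\{1,\Bigl(\frac{d^2}T\Bigr)^{(\beta-1)/\beta}\Bigr\}.
\]

\subsection{Upper bound}

All constants here are absolute. Fix a real Schwartz function $K$ on $\R$ whose Fourier transform equals $1$ on $[-1,1]$ and has integral zero. Then $\int K=1$ and $K(0)=0$. Fix also a real Schwartz function $\omega$ with $\int\omega=1$ and Fourier transform supported in $[-1,1]$, so that $K*\omega=\omega$. Define
\[
 P(s)=\mathbf 1_{\{s\ge0\}}-\int_{-\infty}^s\omega,
 \qquad A\psi=\psi-K*\psi.
\]
The function $P$ decays rapidly. If $\psi\in C^1$ and $\psi'$ grows at most polynomially, then $P*\psi'=\psi-\omega*\psi$. Since $A(\omega*\psi)=0$, it follows that
\begin{equation}\label{eq:bohr}
 A\psi=P*A\psi'.
\end{equation}
This is the classical device behind Bohr's inequality for functions with a spectral gap.

Let $\psi(s)=\ip{e}{\nabla f(x+hsy)}$ with $\norm e,\norm y\le1$. Then $\psi^{(k-1)}$ is $\alpha$-H\"older with constant $h^{\beta-1}$. Put $c_K=\int|K(s)|(1+|s|)\,\mathrm ds\ge1$ and $C_0=c_K\max\{1,\norm P_{L^1}\}$. Applying \eqref{eq:bohr} $k-1$ times gives
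\begin{equation}\label{eq:uniformbias}
 \norm{A\psi}_\infty\le\norm P_{L^1}^{k-1}c_Kh^{\beta-1}\le(C_0h)^{\beta-1}.
\end{equation}

Because $K(0)=0$, the number $z_K=\int|K(s)/s|\,\mathrm ds$ is finite. Draw $S$ with density $|K(s)/s|/z_K$ and, independently, $U$ uniform on the unit sphere. From two noisy values $Y_\pm$ at $x\pm hSU$, form
\[
 g=\frac{d\,z_K}{2h}\operatorname{sign}\bigl(SK(S)\bigr)\,(Y_+-Y_-)\,U.
\]
With $V$ uniform on $\Ball(1)$, the divergence theorem gives $\E g=\int K(s)\,\E\nabla f(x+hsV)\,\mathrm ds$. By \eqref{eq:uniformbias}, the bias is at most $(C_0h)^{\beta-1}$. For $x\in\Ball(1)$ and $h\le1$, the noiseless difference is at most $2|S|(6+3|S|)$ in absolute value. All moments of $S$ are finite, so $\E\norm g^2\le Cd^2/h^2$.

We use the following bound from \citet[Appendix~D]{Z}. Suppose that $f$ is $1$-strongly convex with minimizer in $\Ball(1)$, and that gradient estimates on $\Ball(1)$ have conditional bias at most $b$ and conditional second moment at most $v$. Run $n$ projected steps of sizes $4/(i+1)$, and average the iterates with weights proportional to $i$. Then the expected error is at most $b^2+4v/(n+1)$.

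For $T\ge2d^2$, take $n=\lfloor T/2\rfloor$ and $h=C_0^{-1}(d^2/n)^{1/(2\beta)}\le1$. The error is then at most $C(d^2/T)^{(\beta-1)/\beta}$. For $T<2d^2$, the origin has error at most $3/2\le3\min\{1,(d^2/T)^{(\beta-1)/\beta}\}$. This proves Theorem~\ref{thm:uniform}.\qed

\end{document}
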